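# The price of asymmetry in recovering the input nonlinearity of a contractive system

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonlinearity $m$ with $s$ bounded derivatives drives a subsystem of unknown order whose state map is an unknown odd contraction with constant $\gamma$. The input $U$ is i.i.d., with a density bounded above and below on an interval. Instead of requiring $m(U)$ to be symmetric, we assume that its Hellinger affinity with $-m(U)$ is at least $\rho\in(0,1)$. If $\gamma$ is smaller than the normalized one-step gain $\alpha$, the pointwise minimax rate for recovering $\alpha m$ is $\max\{n^{-s/(2s+1)},(\sqrt{\log n}/n)^{1/(2+\lambda)}\}$, where $\lambda=\log\rho/\log\gamma$. The usual rate thus survives exactly when $\rho^s>\gamma$. In the lower bound, the exponent $1/(2+\lambda)$ is approached by systems of sufficiently large fixed order. If $\gamma\ge\alpha$, no estimate is consistent on the whole class.**

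***Index Terms*—Nonlinear system identification, Hammerstein system, minimax rate, Hellinger affinity.**

## I. Introduction

In a Hammerstein system with i.i.d. input, the regression of the output on the input has the form $\alpha m+\beta$ and can be recovered by kernel methods, see [3], [4]. Greblicki [2] allowed the transition matrix to depend on the state. He removed $\beta$ by assuming an even input density, an odd $m$, and an even transition matrix, and stated the rate $n^{-2/5}$ for twice differentiable characteristics.

This note determines how much of that symmetry can be given up. We keep the even transition matrix, require the state map to be a contraction, and replace the other two assumptions with a bound on the asymmetry of $m(U)$. The shape of $m$ remains easy to recover, but its level does not. An odd subsystem can read the direction of the asymmetry from its recent inputs and add an almost constant term to its output.

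Theorems 1 and 2 give the resulting minimax rate, including its logarithmic factor. Theorem 3 shows that the obstruction occurs at fixed order, near every sufficiently asymmetric characteristic for which $m(U)$ has a bounded density. Examples show that the restrictions on the dynamics cannot be omitted. One of them shows that the consistency theorems of [2] need an additional hypothesis.

The closest rate known to us comes from off-policy evaluation. Hu and Wager [5] reweight short stretches of a trajectory and obtain the minimax rate $n^{-1/(2+t_0\zeta)}$, where $t_0$ is a mixing time and $\zeta$ bounds the log likelihood ratio of two known policies. We borrow the idea of reweighting short stretches, and use weights of the matching type [7]. Here the distribution to be reweighted is unknown, the target of the reweighting depends on the unknown level, and the hidden dynamics is deterministic. The factor $\sqrt{\log n}$ has the same origin as the prefactor in the large deviation formula of [1].

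## II. Identification problem and algorithm

As in [2], the signal $W_n=m(U_n)$ drives the subsystem

$$X_{n+1}=A(X_n)X_n+bW_n,\qquad V_n=c^TX_n,\qquad X_0=0\in R^k, \tag{1}$$

and $Y_n=V_n+Z_n$. The input and the noise are independent i.i.d. sequences, with $EZ_n=0$ and $\operatorname{var}Z_n\le\sigma^2$. From $(U_i,Y_{i+1})$, $0\le i<n$, we estimate $\alpha m(u)$ at a given $u\in[-1,1]$.

Fix $\gamma,\rho\in(0,1)$, $\alpha\in(0,1]$, $\sigma>0$, $M\ge2$, and an integer $s\ge1$. With $F(x)=A(x)x$ and Euclidean norms, we assume that

$$A(x)=A(-x),\qquad \|A(x)\|\le\gamma, \tag{2}$$

$$\|F(x)-F(x')\|\le\gamma\|x-x'\|, \tag{3}$$

$$\|b\|=\|c\|=1,\qquad c^Tb=\alpha. \tag{4}$$

Restriction (2) comes from [2, Theorem 2], while (3) is added. The input density $f$ vanishes outside $[-1,1]$, and on this interval

$$1/M\le f\le M,\qquad |m^{(j)}|\le M,\quad j=0,\dots,s. \tag{5}$$

Finally,

$$\operatorname{aff}(W):=\int\sqrt{dP_W\,dP_{-W}}\ \ge\rho. \tag{6}$$

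The affinity equals $1$ exactly for symmetric $W$. By the Cauchy–Schwarz inequality, applying an odd function to $W$ cannot decrease it.

Let $\mathcal S$ be the class of systems, of all orders $k$, that satisfy (2)–(6). Put

$$\lambda=\frac{\log\rho}{\log\gamma},\qquad r_n=\max\left\{n^{-s/(2s+1)},\left(\frac{\sqrt{\log n}}{n}\right)^{1/(2+\lambda)}\right\}.$$

The letter $C$ denotes positive constants independent of $n$. In the analysis of the algorithm, these constants and the symbol $O_P$ are uniform over $\mathcal S$.

Let $N=\lfloor n/2\rfloor$, $L=\lceil\log r_n/\log\gamma\rceil$, $B=M/(1-\gamma)$, and $\Gamma=r_n\mathbb Z\cap[-B,B]$. Then $\|X_i\|\le B$ and

$$\gamma^L\le r_n,\qquad \sqrt L/(n\rho^L)\le Cr_n^2. \tag{7}$$

The algorithm first estimates the shape of $m$. It then looks for the level at which a symmetrized input gives zero mean output.

*Step 1.* Divide $[-1,1]$ into $\lceil n^{1/(2s+1)}\rceil$ equal intervals. On each, fit a polynomial of degree at most $s-1$ to $(U_i,Y_{i+1})$, $i<N$, by least squares. Call the result $\hat\mu$.

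*Step 2.* Draw $N$ values with replacement from $U_0,\dots,U_{N-1}$. Label them $U_N^*,\dots,U_{2N-1}^*$ so that they are ordered in the same way as $U_N,\dots,U_{2N-1}$.

*Step 3.* Let $U^*$ be uniform on $\{U_0,\dots,U_{N-1}\}$. For each $t\in\Gamma$, choose the conditional law of a $\Gamma$-valued variable $\xi$ given $U^*$ that attains

$$D^2(t)=\min\left\{E(\hat\mu(U^*)-t-\xi)^2:\ \operatorname{aff}(\xi)\ge\rho\right\}. \tag{8}$$

This is a finite convex program, and $\xi=0$ is feasible. Let $p$ be the resulting law of $\xi$. Generate $\xi_i$ from $U_i^*$ with the chosen conditional law, independently for different $i$.

*Step 4.* For each $t$, put

$$\omega_i=\min\left\{1,\prod_{j=0}^{L-1}\frac{p(-\xi_{i-j})}{p(\xi_{i-j})}\right\},\qquad 
\langle H_i\rangle=\frac{1}{(N-L+1)\tau_L}\sum_{i=N+L-1}^{2N-1}\omega_iH_i, \tag{9}$$

where $\tau_L$ is the mean of $\omega_i$ for i.i.d. $\xi_i$ with law $p$. Let $\hat G(t)=\langle Y_{i+1}\rangle$. The estimate is

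$$\tilde m_n(u)=\hat\mu(u)-\hat t,\qquad \hat t\in\arg\min_{t\in\Gamma}\{|\hat G(t)|+D(t)\}.$$

It uses $s,M,\gamma,\rho$, but not $f$, $\alpha$, or $k$.

## III. Convergence of the algorithm

**Theorem 1:** If $\gamma<\alpha$, then $\tilde m_n(u)-\alpha m(u)=O_P(r_n)$ uniformly over $\mathcal S$.

*Proof:* Let $\beta=N^{-1}\sum_{i<N}c^TF(X_i)$, so that $|\beta|\le B$. By Lemma 1 in the Appendix, both $\hat\mu(u)-\alpha m(u)-\beta$ and

$$\delta_n=\Big(N^{-1}\sum_{i<N}(\hat\mu(U_i)-\alpha m(U_i)-\beta)^2\Big)^{1/2}$$

are $O_P(r_n)$. It remains to show that $\hat t-\beta=O_P(r_n)$.

Let $\Psi$ be the distribution function of $U$, and $\hat\Psi$ its empirical version for the first half of the data. An empirical distribution function of $N$ i.i.d. variables has uniform error above $x$ with probability at most $2e^{-2Nx^2}$, see [8]. Apply this to both halves of the input and to the resample. Since $f\ge1/M$, we obtain

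$$\delta_n':=\max_i|U_i-U_i^*|+\sup_{(0,1)}|\hat\Psi^{-1}-\Psi^{-1}|=O_P(n^{-1/2}).$$

Hence $\Delta_n:=r_n+\delta_n+\delta_n'=O_P(r_n)$. Note also that $\delta_n'\le4$.

From now on, condition on the first half of the data. The $U_i^*$ are a sorted i.i.d. sample rearranged by an independent uniform permutation. Thus, for each $t$, the pairs $(U_i^*,\xi_i)$ are i.i.d. They are also independent of the remaining noise.

Fix $t$. With the periodic state $x(\cdot)$ of Lemma 3, define

$$H_i=c^Tx\left(\frac{\xi_i+t-\beta}{\alpha},\dots,\frac{\xi_{i-L+1}+t-\beta}{\alpha}\right),$$

$$e_i=\alpha m(U_i^*)+\beta-t-\xi_i,\qquad \bar e_i=\sum_{j=0}^{L-1}\gamma^j|e_{i-j}|.$$

Both $H_i$ and $\bar e_i$ are bounded by $C$ and depend only on the last $L$ pairs. Since

$$W_i-(\xi_i+t-\beta)/\alpha=m(U_i)-m(U_i^*)+e_i/\alpha,$$

iterating (3) gives

$$|V_{i+1}-H_i|\le C(\gamma^L+\delta_n'+\bar e_i). \tag{10}$$

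Under the weight $\omega_i/\tau_L$, the vector $(\xi_i,\dots,\xi_{i-L+1})$ has the law

$$\tau_L^{-1}\min\Big\{\prod_jp(w_j),\prod_jp(-w_j)\Big\}.$$

This law is invariant under $w\mapsto-w$ and under cyclic shifts. By Lemma 3 and $\gamma<\alpha$, the number $G(t)=E\langle H_i\rangle$ satisfies

$$|t-\beta|/C\le|G(t)|\le C|t-\beta|. \tag{11}$$

Lemma 2(b) and the Cauchy–Schwarz inequality give

$$E\langle\bar e_i\rangle\le C(Ee_i^2)^{1/2}\le C(D(t)+\delta_n).$$

Let $\Theta(t)$ be the sum of the absolute deviations of $\langle H_i\rangle$, $\langle\bar e_i\rangle$, $\langle1\rangle$, and $\langle Z_{i+1}\rangle$ from their means. Summands at distance $L$ or more are independent, so Lemma 2(c) and (7) yield $E\Theta^2(t)\le Cr_n^2$. From (10),

$$|\hat G(t)-G(t)|\le C(D(t)+\Delta_n+\Theta(t)). \tag{12}$$

Together with (11), this gives a constant $C_0$ such that, for all $t\in\Gamma$,

$$|t-\beta|\le C_0\big(|\hat G(t)|+D(t)+\Delta_n+\Theta(t)\big). \tag{13}$$

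The grid has spacing $r_n$. By Chebyshev's inequality,

$$P\{C_0\Theta(t)>Kr_n+|t-\beta|/2\text{ for some }t\in\Gamma\}\le C\sum_{j\ge0}(K+j/2)^{-2},$$

which tends to zero as $K\to\infty$. Let $t_0$ be a grid point nearest to $\beta$. By (13) and the definition of $\hat t$,

$$|\hat t-\beta|\le2C_0\big(|\hat G(t_0)|+D(t_0)\big)+O_P(r_n).$$

To bound $D(t_0)$, write $U^*=\hat\Psi^{-1}(T)$ with $T$ uniform on $(0,1)$. Let $\xi$ be $\alpha m(\Psi^{-1}(T))$ rounded toward zero to $\Gamma$. This rounding is odd, so (6) makes $\xi$ feasible in (8). Therefore $D(t_0)\le C\Delta_n$. Now (11) and (12) give $\hat G(t_0)=O_P(r_n)$, and the theorem follows. ■

## IV. Lower bounds

In this section and the next, $Z_n$ is Gaussian with variance $\sigma^2$. Infima are over all estimates, including randomized ones. We write $\operatorname{sat}(y)=\max\{-1,\min\{y,1\}\}$.

For two systems with the same input and noiseless outputs $V_i,V_i'$, the Kullback–Leibler divergence between the observations is

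$$\frac1{2\sigma^2}\sum_{i=1}^nE(V_i-V_i')^2. \tag{14}$$

If it is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimate then errs, for one of the systems and with probability at least $1/4$, by at least half the distance between the two targets, see [11, Chapter 2].

**Theorem 2:** There is $\eta_0>0$ such that, for all large $n$,

$$\inf_{\bar m_n}\sup_{\mathcal S}P\{|\bar m_n-\alpha m(u)|\ge\eta_0r_n\}\ge1/4.$$

This holds even if the input is known to be uniform on $[-1,1]$.

*Proof:* The first term of $r_n$ is classical [10]. Take $A=0$ and $h=n^{-1/(2s+1)}$. Compare $m(v)=v$ with $v+\eta h^s\varphi((v-u)/h)$, where $\varphi$ is smooth, vanishes outside $[-1,1]$, and has $\varphi(0)=1$. Both affinities are at least $1-2h$, and (14) is at most $C\eta^2$. A small $\eta$ gives the bound.

For the second term, choose $L$ with $\gamma^L\asymp(\sqrt{\log n}/n)^{1/(2+\lambda)}$. Let $a_0>0$ solve $a_0/\sinh a_0=\rho$. For $0<a\le a_0$, put

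$$m_a(v)=\nu\log(\cosh a+v\sinh a),$$

where $\nu>0$ is so small that the derivatives of orders $0,\dots,s$ are bounded by $M/2$. The density of $m_a(U)/\nu$ is $e^y/(2\sinh a)$ on $[-a,a]$. Consequently,

$$\operatorname{aff}(m_a(U)+\nu\theta)=e^{-\theta}\,\frac{a-|\theta|}{\sinh a},\qquad|\theta|<a. \tag{15}$$

Take $a=a_0-1/L$ and $\epsilon=\eta\gamma^L$. Since $a/\sinh a-\rho\asymp1/L$, both $m_a$ and $m_a+\epsilon$ satisfy (5) and (6) for large $n$. Moreover, $(a/\sinh a)^L\le C\rho^L$.

The first system has characteristic $m_a+\epsilon$ and $A=0$. The second has characteristic $m_a$ and a delay line followed by a saturation. To define it, let

$$g_j=\gamma\sqrt{1-\gamma^{L-j}},\qquad q_j=\frac{\gamma}{\sqrt2}\,g_1\cdots g_{j-1},\qquad j=1,\dots,L,$$

$$\Phi(x,w)=\Big(\frac{\gamma w}{\sqrt2},g_1x_1,\dots,g_{L-1}x_{L-1}\Big),\qquad \psi(x)=\epsilon\operatorname{sat}\Big(\sum_{j=1}^L\frac{x_j}{\nu q_j}\Big).$$

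As $\prod_{i\ge1}(1-\gamma^i)>0$, we have $q_j\ge\gamma^j/C$. Denoting increments by $\Delta$, we get

$$\|\Delta\Phi\|^2=\frac{\gamma^2}2|\Delta w|^2+\gamma^2\sum_j(1-\gamma^{L-j})|\Delta x_j|^2,$$

$$|\Delta\psi|^2\le C\eta^2\Big(\sum_j\gamma^{L-j}|\Delta x_j|\Big)^2\le C\eta^2\sum_j\gamma^{L-j}|\Delta x_j|^2.$$

For small $\eta$, Lemma 4 therefore provides a subsystem satisfying (2)–(4). For $i>L$, its output is

$$V_{i+1}=\alpha\big(W_i+\epsilon\operatorname{sat}(S_i)\big),\qquad S_i=\nu^{-1}\sum_{j=1}^LW_{i-1-j}.$$

The outputs of the two systems never differ by more than $2\epsilon$. For $i>L$ they agree unless $S_i<1$.

Let $p_L$ be the density of a sum of $L$ independent variables uniform on $[-a,a]$. Fourier inversion gives $p_L\le C/\sqrt L$. Hence

$$P\{S_i<1\}=\Big(\frac a{\sinh a}\Big)^L\int_{-\infty}^1e^yp_L(y)\,dy\le\frac{C\rho^L}{\sqrt L}.$$

Thus (14) is at most $C\eta^2\gamma^{2L}(L+n\rho^L/\sqrt L)\le C\eta^2$, while the targets differ by $\alpha\eta\gamma^L$. A small $\eta$ completes the proof. ■

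The order of this subsystem grows like $\log n$. The next theorem removes that growth at an arbitrarily small cost in the exponent. It also allows the shape of the characteristic to be prescribed and known.

**Theorem 3:** Let $0<\kappa<1/2$. Fix $f$ and $m$ such that $m(U)$ has a bounded density and

$$\operatorname{aff}(m(U))<\gamma^{1/\kappa-2}.$$

Then there is an order $k$, independent of $n$, such that

$$\liminf_{n\to\infty}\ \inf_{\bar m_n}\ \sup P\{|\bar m_n-\alpha(m(u)+\theta)|\ge\alpha n^{-\kappa}\}\ge1/2.$$

The supremum is over the two characteristics $m+\theta$, $\theta=\pm n^{-\kappa}$, and over subsystems of order $k$ satisfying (2)–(4).

By (15), the theorem applies inside $\mathcal S$ for every $\kappa\in(1/(2+\lambda),1/2)$. It suffices to take $m=m_a$ with $a$ slightly below $a_0$.

*Proof:* We replace the long delay line with a few running sums, restarted at times that look random to the observer. Here $W_i=m(U_i)+\theta$ for $i\ge0$, and $W_i=0$ for $i<0$.

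*1) Parameters.* Choose $0<g<\gamma$ and $\rho_1$ with $\operatorname{aff}(m(U))<\rho_1<g^{1/\kappa-2}$. Put $\lambda_1=\log\rho_1/\log g$, and fix an integer $d$ such that

$$\lambda_1(\kappa-4/d)>1-2\kappa. \tag{16}$$

Let $\delta=n^{-3/d}$, and choose $L$ with $g^L\asymp n^{-\kappa+4/d}$.

There is a bounded odd Lipschitz function $\ell$ with $Ee^{-\ell(m(U))}<\rho_1$. Indeed, let $p$ be the density of $m(U)$. Truncating $\frac12\log(p(w)/p(-w))$ at $\pm y$ gives an expectation of at most $\operatorname{aff}(m(U))+e^{-y}$. Take $y$ large, convolve with a narrow smooth even kernel, and use dominated convergence.

Put $S_i=\sum_{j=0}^{L-1}\ell(W_{i-j})$. For large $n$ and both values of $\theta$, Markov's inequality gives

$$P\{S_i<1\}\le e\rho_1^L,\qquad i\ge L. \tag{17}$$

*2) Restarts.* Let $\Pi$ be a homogeneous Poisson process in $R^d$, independent of the input and noise, with on average $1/L$ points in a ball of radius $\delta$. Put

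$$\chi_0(v)=(1-\operatorname{dist}(v,\Pi)/\delta)_+,\qquad\chi(v)=\chi_0(v)-\chi_0(-v).$$

Every realization of $\chi$ is odd, $2/\delta$-Lipschitz, and bounded by $1$.

Let $v_i=(W_i,\dots,W_{i-d+1})$. Let $\Omega$ be the event that the $2n$ points $\pm v_i$, $0\le i<n$, are pairwise more than $2\delta$ apart. A violation with larger index $i$ forces each of $\min\{d,i+1\}$ successive $W$'s into an interval of length $4\delta$ determined by earlier inputs. Therefore

$$P(\Omega^c)\le C(\delta+n^2\delta^d)\to0.$$

Given any input sequence in $\Omega$, the values $\chi_0(\pm v_i)$ depend on disjoint balls. So the $\chi(v_i)$ are then i.i.d., with a law $\mathcal L$ that depends neither on the input nor on $\theta$.

*3) A counter.* Put $K(y)=(1-2|y|)_+$ and $I(y)=\operatorname{sign}(y)(2|y|-1)_+$, and note that $KI=0$. For $z\in R^3$, let

$$H(z,w)=g\,\big(z^{(1)},\ z^{(2)}+\eta z^{(1)},\ z^{(3)}+\eta|z^{(1)}|\ell(w)\big).$$

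Fix $\eta>0$ so small that $H$ is $g_1$-Lipschitz in $z$ for some $g_1<\gamma$. With $\pi$ the projection onto the unit ball and $z_i=0$ for $i<0$, define

$$z_i=K(\chi(v_i))\,H(\pi z_{i-1},v_i^{(1)})+\big(I(\chi(v_i)),0,0\big). \tag{18}$$

This update is odd in $(z,v)$, $g_1$-Lipschitz in $z$, and $C/\delta$-Lipschitz in $v$. Its trajectory stays in the unit ball.

Suppose the most recent nonzero value of $I$ occurred at time $i-h$. Induction on $h$ gives

$$z_i^{(1)}=g^hI(\chi(v_{i-h}))\prod_{j=0}^{h-1}K(\chi(v_{i-j})),$$

$$z_i^{(2)}=\eta hz_i^{(1)},\qquad z_i^{(3)}=\eta|z_i^{(1)}|\sum_{j=0}^{h-1}\ell(W_{i-j}).$$

Let $\phi(z)$ be $z^{(3)}/\eta$ clipped to $[-y,y]$, where $y=(|z^{(1)}|-|z^{(2)}/\eta-Lz^{(1)}|)_+$. The function $\phi$ is odd and $CL$-Lipschitz, and $\phi(z_i)=0$ unless $h=L$. Hence, in all cases,

$$\phi(z_i)=g^LT_i\operatorname{sat}(S_i),\qquad T_i=|I(\chi(v_{i-L}))|\prod_{j=0}^{L-1}K(\chi(v_{i-j})). \tag{19}$$

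Let $\bar T$ be the mean of $T_i$ when the $\chi$'s are i.i.d. with law $\mathcal L$. Under this law, $P\{\chi=0\}\ge e^{-2/L}$ and $P\{\chi\ge3/4\}\ge1/(CL)$. Thus $\bar T\ge1/(CL)$, and

$$\epsilon:=n^{-\kappa}/\bar T\le CLn^{-\kappa}.$$

*4) The subsystem.* Fix an odd integer $Q>1/\kappa$. There are numbers $a_1,\dots,a_J$ such that

$$\sum_la_l=1,\qquad\sum_la_l^j=0,\quad j=3,5,\dots,Q. \tag{20}$$

To find them, start with the list $(1)$. For $j=3,5,\dots,Q$ in turn, append $2^j$ copies of the current list multiplied by $-1/2$. This multiplies the power sum of odd order $i$ by $1-2^{j-i}$. Finally, normalize the sum.

Run $J$ counters $z^1,\dots,z^J$ with independent Poisson processes. For $\theta=\pm n^{-\kappa}$, put

$$\psi=\mp\epsilon g^{-L}\sum_la_l\phi(z^l).$$

We apply Lemma 4 to the state $(\tilde v,\tilde z)$, where $\tilde v^{(j)}=(\gamma/2)^jv^{(j)}$ and $\tilde z=\eta'\delta(z^1,\dots,z^J)$. The first block is updated to $(\gamma/2)(w,\tilde v^{(1)},\dots,\tilde v^{(d-1)})$. The second is updated by (18) using the stored $v$, so its increment is at most $g_1\|\Delta\tilde z\|+C\eta'\|\Delta\tilde v\|$. For $g_1<g_2<\gamma$ and a small fixed $\eta'$, it follows that

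$$\|\Delta\Phi\|^2\le\frac{\gamma^2}4|\Delta w|^2+\gamma^2\|\Delta\tilde v\|^2+g_2^2\|\Delta\tilde z\|^2.$$

The Lipschitz constant of $\psi$ in $\tilde z$ is at most $C\epsilon g^{-L}L/\delta\le CL^2n^{-1/d}\to0$.

For large $n$, every realization thus gives a subsystem satisfying (2)–(4), of order $k=d+3J+3$. Its state at time $i$ stores $v_{i-2}$ and $z_{i-3}^l$. By (19),

$$Y_{i+1}=\alpha m(U_i)\pm\alpha\epsilon\Big(\bar T-\operatorname{sat}(S_{i-3})\sum_la_lT_{i-3}^l\Big)+Z_{i+1}. \tag{21}$$

*5) Comparison.* Replace the values $\chi(v_i)$ by fresh independent variables with law $\mathcal L$ for $i<0$, and for all $i$ on $\Omega^c$. The resulting sequences $\tilde T^l$ are independent copies of one $L$-dependent process, and are independent of the input. Consider

$$Y_{i+1}=\alpha m(U_i)\pm\alpha\epsilon\zeta_i+Z_{i+1},\qquad\zeta_i=\sum_la_l(\bar T-\tilde T_{i-3}^l). \tag{22}$$

On $\Omega$, the right sides of (21) and (22) differ by at most $C\epsilon$. They agree if $i\ge L+3$ and $S_{i-3}\ge1$. Condition on everything except the noise, and apply Pinsker's inequality, Jensen's inequality, and (17). For either sign, the total variation distance between the two laws of the data is at most

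$$P(\Omega^c)+C\epsilon\sqrt{L+n\rho_1^L},$$

which tends to zero by (16).

The process $\zeta$ is centered and bounded by $C$. Its joint cumulants of order $j$ contain the factor $\sum_la_l^j$. By (20), those of odd order at most $Q$ vanish. So do the joint moments of those orders, since every partition of a set of odd size has a block of odd size.

As $n(L\epsilon\log n)^{Q+1}\to0$, Lemma 5 shows, after rescaling, that the total variation distance between the two signs in (22) tends to zero. The same then holds for the two mixtures (21). An estimate with error below $\alpha n^{-\kappa}$ identifies the sign, so its two average error probabilities sum to at least $1-o(1)$. ■

## V. Examples

In all the examples, $U$ is uniform on $[-1,1]$.

*Example 1:* For $m(v)=v+\theta$ with $|\theta|<1$, the affinity is $1-|\theta|$. Let $s=2$, $\alpha=1$, and $\gamma=0.81$. For any $\theta_0<0.1$, Theorem 1 gives the rate $n^{-2/5}$ uniformly over $|\theta|\le\theta_0$. By Theorem 3, no estimate attains this rate uniformly near an offset with $|\theta|>0.1$, even over subsystems of some fixed order.

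*Example 2:* The restriction $\gamma<\alpha$ is necessary, for the familiar reason that a linear subsystem may have zero static gain. Let $\alpha\le\gamma$ and

$$x_*=\frac{b-\alpha c}{1-\alpha^2},\qquad A=\frac{(x_*-b)x_*^T}{\|x_*\|^2}.$$

Then $\|A\|=\alpha$, $Ax_*+b=x_*$, and $c^Tx_*=0$. Replacing $m(v)=v$ with $v+\theta$ changes $V_i$ by $-\theta c^TA^ix_*$. So (14) is at most $C\theta^2$ for all $n$. For a small fixed $\theta\ne0$, both systems are in $\mathcal S$, and no estimate is consistent for both.

*Example 3:* If either the evenness of $A$ or restriction (3) is dropped, no polynomial rate holds uniformly, even for $k=4$. Use the construction of Lemma 4 with $m(v)=v$ and

$$\Phi(x,w)=\frac\gamma2\max\{|x|,|w|\},\qquad\psi(x)=\epsilon\operatorname{sat}\Big(\frac{\gamma x}{2\epsilon}\Big).$$

All restrictions hold except evenness. Since $x_i=\max_{j\ge1}(\gamma/2)^j|W_{i-1-j}|$, we have $P\{\psi(x_i)\ne\epsilon\}\le C_d\epsilon^d$ for every fixed $d$ and $i>d$. Against the system with characteristic $v+\epsilon$ and $A=0$, the divergence (14) is at most $C_d\epsilon^2(1+n\epsilon^d)$. It tends to zero for $\epsilon=n^{-\kappa}$, with any $\kappa>0$ and $d>1/\kappa$.

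Now multiply $\Phi$ by the sign of $x$, or by that of $w$ when $x=0$. Then $F$ is odd and $\|F(X)\|\le\gamma\|X\|$, so all restrictions hold except (3). On the event $U_0>0$ the output is unchanged. Every estimate therefore errs by at least $\alpha n^{-\kappa}/2$, for one of the two systems, with probability at least $1/4-o(1)$.

*Example 4:* Without (3), even full symmetry does not make the kernel estimate of [2] consistent. Let $k=b=c=1$ and $m=\operatorname{sign}$. Let $A$ be smooth and even, with $|A|\le1/3$ and

$$A(3/4)=-1/3,\qquad A(1)=1/4,\qquad A(5/4)=1/5.$$

The hypotheses of [2, Theorems 1 and 2] hold. Yet induction gives $V_{i+1}=W_i+W_0/4$ for $i\ge1$, so at $0<|u|<1$ the kernel estimate tends to $m(u)+W_0/4$. The proof of equation (17) of [2] discards the term $A(X_i)bW_{i-1}$, which can be correlated with earlier states.

## VI. Final remarks

When $\gamma<\alpha$, the rate $n^{-2/5}$ for twice differentiable characteristics extends to the class $\mathcal S$ if and only if $\rho^2>\gamma$. The loss beyond this threshold concerns only the level of $m$. If $m(0)=0$ is known, Lemma 1 shows that $\hat\mu(u)-\hat\mu(0)$ has the usual rate. The order in Theorem 3 depends on $\kappa$, and we have not determined the minimax rate for a given small order.

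## Appendix

### A. Shape

**Lemma 1:** In the notation of Section III, $|\hat\mu(u)-\alpha m(u)-\beta|+\delta_n=O_P(n^{-s/(2s+1)})$.

*Proof:* Write $Y_{i+1}=\alpha m(U_i)+\beta+\varepsilon_i$. For a bounded function $\varphi$, let $\bar\varphi=\varphi-E\varphi(U)$. By the definition of $\beta$, with sums over $i<N$,

$$\sum\varphi(U_i)\varepsilon_i=\sum\bar\varphi(U_i)c^TF(X_i)-\beta\sum\bar\varphi(U_i)+\sum\varphi(U_i)Z_{i+1}.$$

Each sum on the right has orthogonal terms, and $|\beta|\le B$. The left side therefore has second moment at most $CNE\varphi^2(U)$.

Let $J$ be the number of intervals. For an interval $I$, let $\varphi_I$ be the vector of the first $s$ monomials, rescaled to $I$ and zero elsewhere. The matrix $(J/N)\sum\varphi_I(U_i)\varphi_I^T(U_i)$ has a mean with eigenvalues in $[1/C,C]$, and entries with variance at most $CJ/N$. Since $J^2/N\to0$, with probability tending to one all these matrices have eigenvalues in $[1/(2C),2C]$. On that event, Taylor's formula gives

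$$\sup_I|\hat\mu-\alpha m-\beta|\le CJ^{-s}+\frac{CJ}N\Big\|\sum\varphi_I(U_i)\varepsilon_i\Big\|,$$

and each interval contains at most $CN/J$ inputs. The right side has second moment at most $C(J^{-2s}+J/N)$. Both claims follow. ■

### B. Weights and gain

**Lemma 2:** Let the $\xi_i$ be i.i.d. with a finitely supported law $p$ of affinity $\rho_p\ge\rho$. The weights (9) satisfy the following bounds, with $C$ depending only on $\rho$:

(a) $\tau_L\ge\rho_p^L/(C\sqrt L)$;

(b) $E\big(E\{\omega_i\mid\xi_{i-j}\}\big)^2\le C\tau_L^2$ for $0\le j<L$;

(c) $\sum_{h=0}^{L-1}E\,\omega_i\omega_{i+h}\le C\tau_L^2\sqrt L\,\rho^{-L}$.

*Proof:* Let $R=p(-\xi)/p(\xi)$, so that $ER\le1$ and $E\sqrt R=\rho_p$. Let $P_j$ be a product of $j$ independent copies of $R$, and let $\tau_j=E\min\{1,P_j\}$. Then $\tau_{i+j}\ge\tau_i\tau_j$. By the Cauchy–Schwarz inequality, $\tau_1\ge\rho_p^2/2$.

Under the law $\sqrt{p(w)p(-w)}/\rho_p$, the variable $\frac12\log R$ is symmetric, and its exponential has mean at most $1/\rho$. Its variance is thus at most $2/\rho$. Its characteristic function $\varphi$ is real, with $\varphi(v)\ge1-v^2/\rho$.

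Use $\min\{1,y\}=\sqrt y\,e^{-|\log y|/2}$ and the Fourier transform of the Cauchy density. For $x>0$,

$$E\min\{1,xP_j\}=\sqrt x\,\rho_p^j\int\varphi^j(v)\cos\Big(\frac v2\log x\Big)\frac{dv}{\pi(1+v^2)}.$$

For even $j$, the integral is largest at $x=1$. At that point, the range $v^2\le\rho/(2j)$ contributes at least $1/(C\sqrt j)$. Hence

$$E\min\{1,xP_j\}\le C\sqrt x\,\tau_j,\qquad\tau_j\ge\rho_p^j/(C\sqrt j). \tag{23}$$

Both bounds extend to odd $j$ by conditioning on one factor and using $\tau_j\ge\tau_1\tau_{j-1}$. This proves (a). It also bounds the conditional mean in (b) by $C\sqrt R\,\tau_L$, which proves (b).

For $1\le h<L$, we have $\omega_i\omega_{i+h}\le\min\{1,P_{L-h}\sqrt{P_h'P_h''}\}$. The three independent products correspond to the common and the separate parts of the two windows. From (23) and $\tau_{L-h}\le\tau_L/\tau_h$,

$$E\,\omega_i\omega_{i+h}\le C\tau_{L-h}(ER^{1/4})^{2h}\le C\tau_L\sqrt h\,\vartheta^h,\qquad\vartheta=(ER^{1/4})^2/\rho_p.$$

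Pairing $w$ with $-w$ shows that $P\{R\ge1\}\ge\tau_1/2$. Consequently,

$$\rho_p(1-\vartheta)=\operatorname{var}R^{1/4}\ge\frac{\tau_1}2(1-\sqrt{\rho_p})^2.$$

If $\rho_p\le\sqrt\rho$, then $\vartheta\le1-1/C$. The sum in (c) is then at most $C\tau_L$, and (a) gives the claim. If $\rho_p>\sqrt\rho$, the sum is at most $L\tau_L\le C\tau_L^2L^{3/2}\rho^{-L/2}$, which also suffices. ■

For $w\in R^L$, let $x(w)$ be the state that returns to itself when $w_{L-1},\dots,w_0$ are fed to the subsystem in this order. By (3), it exists and is unique, and $\|x(w)\|\le\max_j|w_j|/(1-\gamma)$.

**Lemma 3:** Let $w$ be a bounded random vector whose law is invariant under $w\mapsto-w$ and under cyclic shifts. Then, for real $\theta$ and $\mathbf 1=(1,\dots,1)$,

$$\left|E\,c^Tx(w+\theta\mathbf1)-\frac{\alpha\theta}{1-\gamma^2}\right|\le\frac{\gamma|\theta|}{1-\gamma^2}.$$

*Proof:* Put $y(w)=(x(w+\theta\mathbf1)-x(w-\theta\mathbf1))/2$. As $x(\cdot)$ is odd, $Ey(w)=Ex(w+\theta\mathbf1)$.

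With $w'=(w_1,\dots,w_{L-1},w_0)$, we have $x(w)=F(x(w'))+bw_0$. Thus $\|y(w)-\theta b\|\le\gamma\|y(w')\|$. Square, take expectations, and use the invariance under shifts. Completing the square gives

$$E\Big\|y(w)-\frac{\theta b}{1-\gamma^2}\Big\|^2\le\frac{\gamma^2\theta^2}{(1-\gamma^2)^2}.$$

Taking the inner product with $c$ finishes the proof. ■

### C. Lemmas for the lower bounds

**Lemma 4:** Let $\Phi:R^{k-3}\times R\to R^{k-3}$ and $\psi:R^{k-3}\to R$ be odd, and let their increments satisfy

$$\|\Delta\Phi\|^2+2|\Delta\psi|^2\le\gamma^2\big(\|\Delta x\|^2+|\Delta w|^2/2\big).$$

Then some subsystem of order $k$ satisfying (2)–(4) has

$$V_{i+1}=\alpha(W_i+\psi(x_i)),\qquad x_{i+1}=\Phi(x_i,W_{i-1}),$$

where $x_0=0$ and $W_{-1}=0$.

*Proof:* Take

$$F(y_0,y_1,y_2,x)=\big(0,\psi(x),\psi(x),\Phi(x,y_1-y_2)\big),$$

with $b=(0,1,0,0)^T$ and $c=(\sqrt{1-\alpha^2},\alpha,0,0)^T$. At time $i$, we have $y_1-y_2=W_{i-1}$, which gives the stated equations. The map $F$ is odd and $\gamma$-Lipschitz. Finally, $A(X)=F(X)X^T/\|X\|^2$, with $A(0)=0$, satisfies (2). ■

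The last lemma extends the moment matching method of [6] to dependent variables. The induction in its proof is of the kind used for zero-free regions of partition functions, see [9].

**Lemma 5:** Fix $Q$. For each $n$, let $\zeta=(\zeta_1,\dots,\zeta_n)$ be $L$-dependent, $L\ge1$, with $|\zeta_i|\le1$ and with all joint moments of odd order at most $Q$ equal to zero. Let $Z$ be an independent standard Gaussian vector, and let $\epsilon>0$. If $n(L\epsilon\log n)^{Q+1}\to0$, the total variation distance between $Z+\epsilon\zeta$ and $Z-\epsilon\zeta$ tends to zero.

*Proof:* Both vectors lie in the cube $\max_i|y_i|\le\log n$ with probability tending to one. Fix $y$ in this cube. For complex $|z|\le z_0=1/(20L\log n)$, put

$$h_i=e^{zy_i\zeta_i-z^2\zeta_i^2/2}-1,\qquad\Lambda_j(z)=E\prod_{i=1}^j(1+h_i),$$

with $\Lambda_j=1$ for $j\le0$. Then $|h_i|\le1/(6L)$, and the ratio of the two densities at $y$ is $\Lambda_n(\epsilon)/\Lambda_n(-\epsilon)$.

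We show by induction that $|\Lambda_j/\Lambda_{j-1}-1|\le1/(2L)$. Expand the product. In each term containing $h_j$, separate the maximal chain $j=i_1>\dots>i_q$ whose gaps are at most $L$. By $L$-dependence,

$$\Lambda_j-\Lambda_{j-1}=\sum_{\text{chains}}E\{h_{i_1}\cdots h_{i_q}\}\,\Lambda_{i_q-L-1}.$$

There are at most $L^{q-1}$ chains of length $q$. The induction hypothesis gives

$$|\Lambda_{i_q-L-1}/\Lambda_{j-1}|\le(1-1/(2L))^{-qL}\le2^q.$$

Hence $|\Lambda_j/\Lambda_{j-1}-1|\le\sum_{q\ge1}L^{q-1}(6L)^{-q}2^q=1/(2L)$.

It follows that $\log\Lambda_n$ has an analytic branch on the disc, bounded by $n$. The coefficient of $z^j$ in $\Lambda_n$ is a linear combination of joint moments of order $j$. Thus $\log\Lambda_n(z)-\log\Lambda_n(-z)$ has a zero of order at least $Q+1$ at the origin. By the Schwarz lemma,

$$|\log\Lambda_n(\epsilon)-\log\Lambda_n(-\epsilon)|\le2n(\epsilon/z_0)^{Q+1}\to0$$

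uniformly on the cube. ■
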